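# When Unlabelled Data Replace Target Labels under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hidden confounding, an intervention on the covariates changes the conditional law of the response, so the best predictor depends on the target domain. Given the causal function, we determine when unlabelled target covariates make up for the missing labels, and at what cost, uniformly over all additive interventions. For every noise law with a covariate density, the minimax regret against $2^d$ prediction rules from $m$ unlabelled points equals a modulus of continuity at $\sqrt{d/m}$, up to absolute constants and a parametric term. If the characteristic function of the covariate noise has no zero, the regret tends to zero exactly when that noise has a density given the response noise. One zero makes adaptation impossible for some confounding mechanism. For smooth noise we give an explicit formula for the rate. For Gaussian noise it is $(d/m)^{(1-\rho^2)/2}$ in every dimension, where $\rho$ is the multiple correlation between the two noises. A generative estimator that does not know the noise law attains these explicit rates when the target is a perturbation of a source. For arbitrary sources, a spanning condition gives uniform consistency.

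*Key words:* Domain Adaptation; Hidden Confounding; Minimax Rates; Tauberian Theorems.

## 1. Introduction

When hidden variables affect both the covariates and the response, a shift in the covariates also changes what they reveal about the response noise. Most causal approaches respond by choosing one predictor for a whole family of shifts (Rothenhäusler *and others*, 2021; Gnecco *and others*, 2023; Holovchak *and others*, 2026). Such a predictor can be far from optimal in the domain where it is used.

García Meixide and Ríos Insua (2024) proposed to use the unlabelled covariates of that domain instead. Their method, Generative Invariance (GI), combines the causal parameter $\beta_*$ and the invariant noise covariance $K_*$ with the first two moments of the target covariates. It reproduces the target law, with no bound on the strength of the intervention, provided that this law is Gaussian. Its Bayesian version has the same scope (García Meixide and Ríos Insua, 2025).

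Gaussianity matters here. Let the covariate noise be standard normal and jointly Gaussian with a response noise of variance $\sigma^2$. Shift the covariate by $S$ or $-S$ at random. As $S\to\infty$, the mean squared error of GI tends to $\sigma^2$, that of the causal predictor. The rule $\beta_*x+K_*(x-S\operatorname{sign}x)$ attains $\sigma^2-K_*^2$ in the limit.

We ask whether the goal of GI can be reached in general. Is there a number of unlabelled observations that suffices, whatever the intervention, to generate the target law and to compete with the best rule of a given class? Our contributions are the following.

- For arbitrary noise, we determine the minimax regret over all additive interventions (Theorem 3.1). The interventions need no moments, density or overlap with the sources.
- We identify the two obstructions to adaptation (Theorem 3.2). One is the failure of a nonparametric form of the causal Mahalanobis condition of GI. The other is a zero of a characteristic function, which cannot occur with Gaussian noise.
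- We construct estimators that know neither the noise law nor the interventions (Theorems 4.1 and 4.2). The strength of the intervention enters only through the error in the causal function.
- We compute the rate for smooth noise (Theorem 5.1). For Gaussian noise, $m$ unlabelled observations are worth $d^{\rho^2}m^{1-\rho^2}$ labelled ones, up to constants (Theorem 5.2).

Other causal work on unlabelled targets uses linear predictors (Chen and Bühlmann, 2021) or proxies of the confounder (Tsai *and others*, 2024; Rahiminasab *and others*, 2026). The bound of Ben-David *and others* (2010) contains a term that unlabelled data do not control.

With known noise, ours is an empirical Bayes problem (Robbins, 1956) in which the intervention is the prior. The closest result is that of Kim and Sen (2026). They obtain the exponent $1-\rho^2$ for prior and posterior density estimation in a scalar Gaussian model, under support or tail conditions on the mixing law; see also Lacour (2006). That exponent is therefore not new. Theorem 5.2 adds uniformity over all priors, dimensions and bounded losses, the dependence on $d$, and the absence of logarithms. Ghosh *and others* (2025) treat squared loss with Gaussian noise, and Loustau and Marteau (2015) use deconvolved losses for classification with errors in variables.

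Our tools are classical. The use of a Hellinger modulus follows Donoho and Liu (1991), the tournament of tests follows Birgé (2006), and the minimum distance fit follows Yatracos (1985). Wiener's Tauberian theorem is known in statistics as the criterion for bounded completeness of a location family (Mattner, 1993).

### 1.1 Structure of the paper

Section 2 defines the model and the risks. Section 3 treats the case in which the invariant mechanism is known, and Section 4 learns it from the sources. Section 5 computes rates and Section 6 gives examples. The longer proofs are in Appendices A–D.

## 2. Notation and setup

Environment $z=0$ is the target and $z=1,\dots,Z$ are the sources. In each of them,

$$X_z\leftarrow U+V_z,\qquad Y_z\leftarrow f(X_z)+\varepsilon,\qquad V_z\perp(U,\varepsilon).\tag{2.1}$$

The noise $(U,\varepsilon)\in\mathbb R^p\times\mathbb R$ has the same law $\mu$ in all environments. The dependence between $U$ and $\varepsilon$ is arbitrary and represents hidden confounding. The intervention $V_z$ has an arbitrary law $\nu_z$, and $f$ is measurable. Our only standing assumption is that $U$ has a density $g$. For linear $f$ and finite variances, this is the additive intervention model of Rothenhäusler *and others* (2019), and it satisfies the inner-product invariance assumed by GI.

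We regard measures on $\mathbb R^p$ as measures on $\mathbb R^p\times\{0\}$. Then $(X_z,\varepsilon)$ has law $Q_z=\mu*\nu_z$, and $X_z$ has density $g_z=g*\nu_z$. Let $\mathbb P^z$ be the law of $(X_z,Y_z)$ and $\mu_\varepsilon$ the law of $\varepsilon$.

We write $\|\xi\|$ for the total variation norm of a signed measure, and $\|\xi\|_{\mathcal F}=\sup_{F\in\mathcal F}|\int F\,d\xi|$. Also, $\operatorname{TV}(P,P')=\frac12\|P-P'\|$ and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The *dimension* of a class of $[0,1]$-valued functions is the VC dimension of their subgraphs. The usual measurability conventions for suprema apply.

A *task* consists of a measurable loss $\ell(a,x,y)\in[0,1]$ and a class $\mathcal H$ of rules that map covariates to actions. The target risk is $R(h)=\mathbb E\,\ell(h(X_0),X_0,Y_0)$. A learner who knows $(f,\mu)$ observes $m\ge d\ge1$ independent copies of $X_0$. Define

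$$\mathfrak R(d,m)=\sup_{\text{tasks}:\,|\mathcal H|\le2^d}\ \inf_{\hat h}\ \sup_{\nu_0}\ \mathbb E\Big[R(\hat h)-\min_{h\in\mathcal H}R(h)\Big],$$

$$\mathfrak G(d,m)=\sup_{\mathcal F:\,\dim\mathcal F\le d}\ \inf_{\hat{\mathbb P}}\ \sup_{\nu_0}\ \mathbb E\|\hat{\mathbb P}-\mathbb P^0\|_{\mathcal F}.$$

Here $\hat h$ need not belong to $\mathcal H$, and $\hat{\mathbb P}$ is a probability law, that is, a generator of labelled target data. We write $\mathfrak R(d,m,k)$ and $\mathfrak G(d,m,k)$ when $k$ labelled target observations are also given.

A class of $2^d$ functions has dimension at most $d$. Minimizing the risk under $\hat{\mathbb P}$ therefore gives $\mathfrak R\le2\mathfrak G$. An upper bound on $\mathfrak G$ also controls infinite classes of rules and the coverage of prediction sets. A lower bound on $\mathfrak R$ holds for any amount of source data.

## 3. Population limits of adaptation

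### 3.1 The minimax regret

For laws $Q,Q'$ of $(X,\varepsilon)$ with covariate densities $q,q'$, let

$$D(Q,Q')=\int\min\{q(x),q'(x)\}\operatorname{TV}\{Q(\cdot\mid x),Q'(\cdot\mid x)\}\,dx,$$

$$\omega(\tau)=\sup\{D(\mu*\nu,\mu*\nu'):\ H(g*\nu,g*\nu')\le\tau\}.$$

Thus $\omega(\tau)$ is the largest change in the conditional law that is compatible with a change of size $\tau$ in the covariate law. It vanishes when there is no confounding.

**Theorem 3.1.** *For every $(f,\mu)$ and all $m\ge d\ge1$, with $\tau=\sqrt{d/m}$,*

$$\tfrac1{128}\,\omega(\tau)\ \le\ \mathfrak R(d,m)\ \le\ 24\{\omega(\tau)+\tau\}.$$

In particular, if one can always choose between two rules without target labels, one can compete with any finite class. The sample size is then linear in $\log|\mathcal H|$. We say that *uniform adaptation is possible* in this case, which is the case $\omega(0+)=0$.

### 3.2 When adaptation is possible

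To bound the risks from above, we look for a signed measure that turns the covariate law into the joint law by convolution. Define

$$\Omega(\tau)=\inf_\kappa\{\|\mu-\kappa*g\|+\tau\|\kappa\|\},$$

where $\kappa$ ranges over finite signed measures on $\mathbb R^{p+1}$.

**Proposition 3.1.** *$\mathfrak G(d,m)\le C\,\Omega(\sqrt{d/m})$ for an absolute constant $C$.*

*Proof.* Since $f$ is known, it suffices to estimate $Q_0$. If $\hat g_0$ is the empirical law of the target covariates, then

$$\kappa*\hat g_0-Q_0=(\kappa*g-\mu)*\nu_0+\kappa*(\hat g_0-g_0).$$

The first term has norm at most $\|\mu-\kappa*g\|$. For each $(u,e)$, the class $\{F(\cdot+u,e):F\in\mathcal F\}$ has dimension at most $d$. Integrating the VC inequality (Fact A.2) against $|\kappa|$ bounds the expected $\mathcal F$-norm of the second term by $C\|\kappa\|\sqrt{d/m}$. Passing to a nearly closest probability law multiplies the error by at most three. ∎

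The lower bounds are expressed through

$$\varphi(t)=\mathbb Ee^{it^TU},\qquad\Phi(t)=\mathbb E[e^{it^TU}\mid\varepsilon],\qquad\Lambda(t)=\mathbb E|\Phi(t)|.$$

An oscillation of frequency $t$ in the intervention density appears in the covariates with amplitude $|\varphi(t)|$. It appears in the joint law with amplitude $\Lambda(t)\ge|\varphi(t)|$.

**Proposition 3.2.** *For every $\tau>0$:*

*(i) $\omega(\tau)\ge\frac1{2\pi}\,\mathbb E|\Phi(t)-\varphi(t)|\,\min\{1,\tau/|\varphi(t)|\}$ for all $t$;*

*(ii) $\omega(\tau)\ge\mu(N)$ for every Borel set $N$ that is null for $\operatorname{Leb}\otimes\mu_\varepsilon$.*

These bounds lead to two conditions.

**(C1)** The conditional law of $U$ given $\varepsilon$ has a density almost surely.

**(C2)** $\Lambda(t)=0$ whenever $\varphi(t)=0$.

For Gaussian noise, (C2) is vacuous. Condition (C1) then reads $K_*^T\Sigma^{-1}K_*<\sigma^2$, where $\Sigma=\operatorname{Cov}U$, $K_*=\operatorname{Cov}(U,\varepsilon)$ and $\sigma^2=\operatorname{Var}\varepsilon$. This is the causal Mahalanobis condition of GI.

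A closed set $E\subset\mathbb R^p$ is a *set of spectral synthesis* if only one closed ideal of $L^1(\mathbb R^p)$ has $E$ as the common zero set of its Fourier transforms. The empty set, countable closed sets and locally finite unions of hyperplanes are examples (Rudin, 1962, Sections 7.2 and 7.5).

**Theorem 3.2.** *Conditions (C1) and (C2) are necessary for uniform adaptation. If $\{\varphi=0\}$ is a set of spectral synthesis, they are also sufficient, and then $\mathfrak G(d,m)\to0$ as $m/d\to\infty$.*

The criterion is thus exact whenever $U$ is a linear combination of independent scalar variables with exponential moments, as in a linear structural model with hidden nodes. In that case $\varphi$ is a product of analytic functions of linear forms, so its zero set is a locally finite union of hyperplanes.

**Corollary 3.1.** *(i) If $\varphi$ has no zero, uniform adaptation is possible if and only if (C1) holds.*

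*(ii) Fix $g$. Uniform adaptation is possible for every $\mu$ with marginal $g$ that satisfies (C1) if and only if $\varphi$ has no zero.*

*Proof.* Only the necessity in (ii) remains. If $\varphi(t)=0$, take $\varepsilon=\cos(t^TU)+\xi$ with an independent $\xi\sim\mathcal N(0,1)$. Then $(U,\varepsilon)$ has a density, so (C1) holds. Moreover $\mathbb E[\varepsilon\operatorname{Re}\Phi(t)]=\mathbb E\cos^2(t^TU)>0$, so (C2) fails. ∎

**Remark 3.1.** Uniform adaptation is stronger than identifiability. If $\varphi\ne0$ on a dense set, then $g_0$ determines $\nu_0$ and hence $\mathbb P^0$. Even so, one isolated zero can keep the regret bounded away from zero at every sample size.

## 4. Empirical adaptation

We now drop the knowledge of $\mu$, and replace $f$ by an estimate $\hat f$ from a separate sample, on which we condition. Let $Q_z'$ be the law of $(X_z,Y_z-\hat f(X_z))$, and put $e_z=\|Q_z'-Q_z\|$.

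For a source, $\hat Q_z$ is the empirical version of $Q_z'$ from $n$ labelled observations. For $z\ge0$, $\hat g_z$ is the empirical law of $m$ covariate vectors, which need no labels. An estimate $\hat Q$ of $Q_0$ defines $\hat{\mathbb P}$ through the map $(x,e)\mapsto(x,\hat f(x)+e)$.

Given a class $\mathcal F$ of $[0,1]$-valued functions, assume that the translation-invariant class

$$\mathcal T=\{(x,e)\mapsto F(x+v,\hat f(x+v)+e+c):\ F\in\mathcal F,\ v\in\mathbb R^p,\ c\in\mathbb R\}$$

has dimension at most $d$. If $\hat f$ is linear and $\mathcal F$ is closed under translations, then $\dim\mathcal T=\dim\mathcal F$. This covers bounded functions of the residuals of affine rules, trees, or networks with intercepts. Put

$$\tau_N=C_0\sqrt{\frac{d+\log\{(2Z+1)/\delta\}}{N}},$$

with $C_0$ from Fact A.2.

### 4.1 A target that perturbs a source

Suppose that the target is an intervention on source 1, so that we may take $V_1=0$. Choose a probability law $\hat\nu$ that minimizes $\|\hat g_1*\nu-\hat g_0\|_{\mathcal T}$ up to $m^{-1/2}$, and let $\hat Q=\hat Q_1*\hat\nu$.

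To sample from $\hat{\mathbb P}$, draw a source pair $(X,Y)$ and an independent $V\sim\hat\nu$. Then return $(X+V,\ Y+\hat f(X+V)-\hat f(X))$. There is no tuning parameter.

**Theorem 4.1.** *For every $\mu$ and $\nu_0$, with probability at least $1-\delta$,*

$$\|\hat{\mathbb P}-\mathbb P^0\|_{\mathcal F}\le5\,\Omega(\tau_m)+\tau_n+e_1+e_0.$$

The estimator thus matches the bound of Proposition 3.1 without knowing $\mu$. The labelled source sample enters at the parametric rate $\tau_n$. Only the unlabelled samples pay for deconvolution.

### 4.2 Arbitrary sources

Now let all of $\nu_0,\dots,\nu_Z$ be arbitrary, so that $\mu$ need not be identifiable. We use the identity

$$g_0*Q_z=g_z*Q_0,\tag{4.1}$$

in which both sides equal $\mu*g*\nu_0*\nu_z$. Let $k_b$ be the $\mathcal N(0,b^2I_p)$ density and $\tau=\tau_{\min(n,m)}$. Choose $b>0$ and signed measures $\lambda_z$ on $\mathbb R^p$ that minimize, up to $\tau$,

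$$J=b+\Big\|\sum_{z=1}^Z\lambda_z*\hat g_z-k_b\Big\|_{\mathcal T}+\tau\sum_{z=1}^Z\|\lambda_z\|.$$

Set $\hat Q=\hat g_0*\sum_z\lambda_z*\hat Q_z$. This signed measure can be projected onto probability laws as in Proposition 3.1.

**Theorem 4.2.** *Assume (C1), and that the translates of $g_1,\dots,g_Z$ span a dense subspace of $L^1(\mathbb R^p)$. Equivalently, their characteristic functions have no common zero. There is a function $\psi$ with $\psi(0+)=0$, depending only on $\mu$ and the source laws, such that for every $\nu_0$, with probability at least $1-\delta$,*

$$\|\hat{\mathbb P}-\mathbb P^0\|_{\mathcal F}\le\Big(4+\frac{\max_{z\ge1}e_z}{\tau}\Big)\psi(\tau)+e_0.$$

GI asks that the source means span $\mathbb R^p$. The spanning condition above likewise involves only the source covariates, and it singles out no reference environment.

**Remark 4.1.** If $\varepsilon$ given $U$ has a density of total variation at most $L$, then $e_z\le L\,\mathbb E|\hat f(X_z)-f(X_z)|$. For linear $f$ and a root-$n$ consistent estimator such as that of GI, this gives $e_z/\tau=O_P(1)$ in sources with finite means. The term $e_0\le L|\hat\beta-\beta_*|\,\mathbb E|X_0|$ is the only one that depends on the target. Some such term is unavoidable: a deterministic shift $v$ moves the response by $\beta_*^Tv$, and the target covariates carry no information on $\beta_*$.

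## 5. Adaptation asymptotics

For smooth noise, the worst single frequency determines the rate. Define

$$\Gamma(\tau)=\sup_t\ \Lambda(t)\min\{1,\tau/|\varphi(t)|\}.$$

Call $\mu$ *regular* if it has the following three properties.

- All moments of $U$ are finite.
- $\Lambda(t)=O(|t|^{-j})$ as $|t|\to\infty$, for every $j$.
- $\varphi$ has no zero, and $|\nabla\varphi(t)|\le C(1+|t|)^q|\varphi(t)|$ for some $C$ and $q\ge1$.

**Theorem 5.1 (Explicit rate).** *Let $\mu$ be regular, with $U$ and $\varepsilon$ dependent. For every $\eta>0$ there are $c,C>0$ such that, for all $m\ge d$ and $\tau=\sqrt{d/m}$,*

$$c\,\Gamma(\tau)\le\mathfrak R(d,m)\le2\mathfrak G(d,m)\le C\tau^{-\eta}\,\Gamma(\tau).$$

*The upper bound also holds for $\Omega(\tau)$, for all $\tau\in(0,1]$.*

For Gaussian noise the factor $\tau^{-\eta}$ can be removed, and the constants do not depend on $p$.

**Theorem 5.2 (Gaussian noise).** *Let $\mu$ be centred Gaussian with $\rho^2=K_*^T\Sigma^{-1}K_*/\sigma^2\in(0,1]$. For $m\ge d$ and $k\ge0$, put*

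$$r=\min\{(d/m)^{(1-\rho^2)/2},\ (d/k)^{1/2}\}.$$

*With absolute constants,*

$$c\rho^2\,r\le\mathfrak R(d,m,k)\le2\mathfrak G(d,m,k)\le Cr,\qquad\Omega(\tau)\le C\tau^{1-\rho^2}\quad(0<\tau\le1).$$

For fixed $\rho<1$, regret $\epsilon$ therefore requires of order $d\epsilon^{-2/(1-\rho^2)}$ unlabelled observations, against $d\epsilon^{-2}$ labelled ones. The exponent $1-\rho^2$ is the relative slack in the causal Mahalanobis condition. By Theorem 4.1, one estimator achieves the unlabelled rates of both theorems without being told which noise it faces.

**Remark 5.1.** The upper bound on $\mathfrak G$ also covers every mixture of Gaussian GI environments with common $(K_*,\sigma)$ and $K_*^T\Sigma_z^{-1}K_*\le\rho^2\sigma^2$, with no additivity assumed. Indeed, $\Sigma_z\succeq bb^T$ for $b=K_*/(\sigma\rho)$. Such a mixture is therefore an additive intervention on a Gaussian noise of covariance $bb^T$. The upper bound in Appendix D.2 uses only this component.

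## 6. Examples

### 6.1 Equal second moments, different rates

Let $p=1$ and $U=N+\varepsilon$, where $N$ and $\varepsilon$ are independent, centred and of unit variance. Then $\Lambda$ is the modulus of the characteristic function of $N$, and $|\varphi(t)|=\Lambda(t)|\mathbb Ee^{it\varepsilon}|$. Theorems 3.2, 5.1 and 5.2 give the following.

| $N$ | $\varepsilon$ | Minimax regret as $m/d\to\infty$ |
|---|---|---|
| Gaussian | Laplace | $(d/m)^{1/2+o(1)}$ |
| Gaussian | Gaussian | of order $(d/m)^{1/4}$ |
| logistic | Gaussian | tends to zero, more slowly than any power |
| Gaussian | uniform | bounded away from zero |

All four models have the same GI parameters. Those parameters alone do not say whether adaptation is possible.

### 6.2 Infinitely divisible noise

Let $\mu$ be infinitely divisible, with finite moments and dependent $U$ and $\varepsilon$. Suppose that its Gaussian part is nondegenerate, with parameters $(\Sigma_G,K_G,\sigma_G)$ and multiple correlation $\rho_G$. Then the regret is $(d/m)^{(1-\rho_G^2)/2+o(1)}$. Confounding through jumps does not affect the exponent.

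To see this, put $S=\Sigma_G-K_GK_G^T/\sigma_G^2$. The jump part of the Lévy–Khintchine exponent is subquadratic, and its gradient grows at most linearly. Conditioning on the jump part and on the Gaussian part of $\varepsilon$ gives $\Lambda(t)\le e^{-t^TSt/2}$, so $\mu$ is regular. With $s=-K_G^Tt/\sigma_G^2$,

$$\Lambda(t)\ge|\mathbb Ee^{it^TU+is\varepsilon}|=e^{-t^TSt/2-o(|t|^2)},\qquad|\varphi(t)|=e^{-t^T\Sigma_Gt/2-o(|t|^2)}.$$

The minimum of $t^TSt/t^T\Sigma_Gt$ is $1-\rho_G^2$. Hence $\Gamma(\tau)=\tau^{1-\rho_G^2+o(1)}$, and Theorem 5.1 applies.

## 7. Conclusions

The aim of Generative Invariance, to match the target without bounding the intervention, can be met far outside the Gaussian model and for every bounded loss. Whether it can be met, and how fast, depends only on the noise law.

Three questions remain open. When $\{\varphi=0\}$ is not a set of spectral synthesis, Theorem 3.1 still gives an exact criterion, but we have not decided whether (C1) and (C2) suffice. We do not claim an optimal rate in Theorem 4.2. Finally, we have not studied the computational cost of the estimators.

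## Appendix A. Auxiliary results

We use four known facts.

**Fact A.1** (Le Cam, 1986, Section 16.4). If two convex sets of densities are at Hellinger distance at least $h$, some test based on $m$ independent observations has both error probabilities at most $e^{-mh^2/2}$, uniformly over the two sets.

**Fact A.2** (Vershynin, 2018, Theorem 8.3.23, applied to level sets, and the bounded differences inequality). There is an absolute $C_0\ge1$ with the following property. For a $[0,1]$-valued class of dimension at most $d$, the empirical law $\hat P$ of $N$ observations from $P$ satisfies $\mathbb E\|\hat P-P\|_{\mathcal F}\le C_0\sqrt{d/N}$. With probability at least $1-\delta$, also $\|\hat P-P\|_{\mathcal F}\le C_0\sqrt{\{d+\log(1/\delta)\}/N}$.

**Fact A.3** (Wiener's theorem; Rudin, 1962, Section 7.2). The sums $\sum_z\lambda_z*g_z$ with $\lambda_z\in L^1$ are dense in $L^1(\mathbb R^p)$ if and only if the Fourier transforms of the $g_z$ have no common zero. The same holds for the span of the translates of the $g_z$.

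**Fact A.4** (Carlson–Beurling inequality). If $F$ and its weak derivative lie in $L^2(\mathbb R)$, then $F$ is the Fourier transform of a function with $L^1$ norm at most $C(\|F\|_2\|F'\|_2)^{1/2}$.

**Lemma A.1.** *We have $\operatorname{TV}(Q,Q')\le D(Q,Q')+H(q,q')$. Moreover, $D$ is continuous in total variation.*

*Proof.* Split each covariate density into $\min(q,q')$ and a remainder. This gives $\|Q-Q'\|\le2D+\|q-q'\|$, and $\|q-q'\|\le2H(q,q')$.

For a third law $\tilde Q$, the triangle inequality gives

$$\int q\operatorname{TV}\{Q(\cdot\mid x),\tilde Q(\cdot\mid x)\}\,dx\le\tfrac12(\|Q-\tilde Q\|+\|q-\tilde q\|)\le\|Q-\tilde Q\|.$$

Replacing first the conditional law and then the marginal, we obtain $|D(Q,Q')-D(\tilde Q,Q')|\le2\|Q-\tilde Q\|$. ∎

In the next two lemmas, $Q_\pm=\mu*\nu_\pm$ and $g_\pm=g*\nu_\pm$.

**Lemma A.2.** *Suppose that $H^2(g_+,g_-)\le d/m$ and, if $k\ge1$, that $H^2(Q_+,Q_-)\le d/k$. Then $\mathfrak R(d,m,k)\ge D(Q_+,Q_-)/128$.*

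*Proof.* We apply Assouad's method (Tsybakov, 2009) to $d$ distant copies of the pair. Let $\Delta(x)=\operatorname{TV}\{Q_+(\cdot\mid x),Q_-(\cdot\mid x)\}$. Choose a Borel set with sections $A_x$ such that $Q_+(A_x\mid x)-Q_-(A_x\mid x)=\Delta(x)$. The function

$$s(x,e)=1_{A_x}(e)-\tfrac12\{Q_+(A_x\mid x)+Q_-(A_x\mid x)\}$$

lies in $[-1,1]$ and has conditional mean $\pm\Delta(x)/2$ under $Q_\pm$.

Let $v_j=(jL,0,\dots,0)$ for $j=1,\dots,d$, and let $j(x)$ index the $v_j$ nearest to $x$. For $\theta\in\{\pm1\}^d$ and actions $a=\pm1$, define

$$\nu_\theta=\frac1d\sum_j\nu_{\theta_j}*\delta_{v_j},\qquad h_\theta(x)=\theta_{j(x)},\qquad\ell(a,x,y)=\frac{1-a\,s(x-v_{j(x)},\,y-f(x))}2.$$

As $L\to\infty$, $j(X_0)$ equals the mixture component of $X_0$ with probability tending to one. Uniformly in $h$ and $\theta$, therefore,

$$R(h)-R(h_\theta)=\frac1d\sum_jr_j^{\theta_j}(h)+o(1),\qquad r_j^\pm(h)=\frac12\int\Delta(x)\,1\{h(x+v_j)\ne\pm1\}\,g_\pm(x)\,dx.$$

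For every $h$, we have $r_j^+(h)+r_j^-(h)\ge D(Q_+,Q_-)/2$.

Reveal the component of each observation to the learner, which can only help. If $\theta$ and $\theta'$ differ only at $j$, the two laws of the sample have Hellinger affinity

$$A=\Big(1-\frac{H^2(g_+,g_-)}{2d}\Big)^m\Big(1-\frac{H^2(Q_+,Q_-)}{2d}\Big)^k\ge\frac14.$$

Their minimum has mass at least $A^2/2\ge1/32$ (Tsybakov, 2009, Lemma 2.3). Hence $\mathbb E_\theta r_j^{\theta_j}(\hat h)+\mathbb E_{\theta'}r_j^{\theta_j'}(\hat h)\ge D(Q_+,Q_-)/64$. Average over $\theta$ and $j$, and let $L\to\infty$. ∎

**Lemma A.3.** *Let $t\ne0$ and $0<a\le1/2$. There is a sequence of pairs $\nu_\pm$ along which*

$$H(g_+,g_-)\le a|\varphi(t)|+o(1),\qquad H(Q_+,Q_-)\le a(\mathbb E|\Phi(t)|^2)^{1/2}+o(1),$$

$$D(Q_+,Q_-)\ge\frac a\pi\,\mathbb E|\Phi(t)-\varphi(t)|-o(1).$$

*Proof.* Let $B$ be a cube with one edge parallel to $t$, whose side $L$ is a multiple of $2\pi/|t|$. Give $\nu_\pm$ the density $L^{-p}1_B(v)\{1\pm a\cos(t^Tv)\}$. With respect to $dx\,\mu(du,de)$, the vector $(X,U,\varepsilon)$ has this density evaluated at $v=x-u$.

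Replacing $1_B(x-u)$ by $1_B(x)$ gives another probability law. The norm of the change is at most $2L^{-p}\,\mathbb E\operatorname{Leb}\{B\triangle(B+U)\}$, which tends to zero as $L\to\infty$. Both $H$ and $D$ are continuous in total variation, so we may compute with the modified laws.

Under them, $(X,\varepsilon)$ has density $L^{-p}(1\pm A)$ on $B\times\mathbb R$ with respect to $dx\,\mu_\varepsilon(de)$, and $X$ has density $L^{-p}(1\pm y)$ on $B$. Here

$$A=a\operatorname{Re}\{e^{-it^Tx}\Phi(t)\},\qquad y=a\operatorname{Re}\{e^{-it^Tx}\varphi(t)\}.$$

The Hellinger bounds follow from $(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2$, since $\cos^2$ has mean $1/2$.

The two conditional densities differ by $2(A-y)/(1-y^2)$. The integrand of $D$ is therefore

$$L^{-p}(1-|y|)\frac{\mathbb E|A-y|}{1-y^2}\ge\tfrac12L^{-p}\,\mathbb E|A-y|.$$

The last bound follows because $|\cos|$ has mean $2/\pi$. ∎

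## Appendix B. Proofs regarding the population limits

### B.1 Proof of Theorem 3.1

The lower bound is Lemma A.2 with $k=0$. For the upper bound, put $w=\omega(\tau)+\tau$ and fix $h\in\mathcal H$. Its risk $\vartheta(\nu)$ under the intervention $\nu$ is affine in $\nu$. By Lemma A.1,

$$H(g*\nu,g*\nu')\le\tau\quad\Longrightarrow\quad|\vartheta(\nu)-\vartheta(\nu')|\le w.\tag{B.1}$$

Consider the nonempty sets among $\mathcal C_j=\{g*\nu:4jw\le\vartheta(\nu)<4(j+1)w\}$, $j\ge0$. They are convex and finite in number.

Let $\nu$ and $\nu'$ have indices $i$ and $j$, with $|i-j|=l+1\ge2$. Then $\nu''=\nu+(\nu'-\nu)/(4l)$ satisfies $|\vartheta(\nu'')-\vartheta(\nu)|>w$. By (B.1) and the convexity of $H^2$,

$$\tau^2<H^2(g*\nu,g*\nu'')\le H^2(g*\nu,g*\nu')/(4l).$$

Fact A.1 gives a test between $\mathcal C_i$ and $\mathcal C_j$ with error probabilities at most $e^{-2ld}$.

Run all these tests, and choose an arbitrary winner between adjacent indices. Let $r(j)$ be the largest $|i-j|$ such that $i$ beats $j$, or zero if there is no such $i$. Let $\hat\jmath$ minimize $r$, and let $j_0$ be the true index. If $\hat\jmath\ne j_0$, one of them beats the other, so $|\hat\jmath-j_0|\le\max\{r(\hat\jmath),r(j_0)\}=r(j_0)$. Also, for $l\ge1$,

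$$\Pr\{r(j_0)>l\}\le2\sum_{l'\ge l}e^{-2l'd}.$$

Do this for every $h\in\mathcal H$. A union bound gives

$$\mathbb E\max_hr(j_0)\le1+\frac{2^{d+1}e^{-2d}}{(1-e^{-2d})^2}\le2.$$

The estimates $4w\hat\jmath$ of the risks thus have expected maximal error at most $12w$. The rule with the smallest estimate has expected regret at most $24w$. ∎

### B.2 Proof of Proposition 3.2

Part (i) is trivial for $t=0$. Otherwise, apply Lemma A.3 with $a=\frac12\min\{1,\tau/|\varphi(t)|\}$.

For (ii), let $N_e$ be the section of $N$ at $e$. By Fubini's theorem,

$$\int(\mu*\delta_v)(N)\,dv=\int\operatorname{Leb}(N_e)\,\mu_\varepsilon(de)=0.$$

There is therefore a sequence $v\to0$ with $(\mu*\delta_v)(N)=0$. Along it, $\operatorname{TV}(\mu,\mu*\delta_v)\ge\mu(N)$, while $H(g,g*\delta_v)\to0$ by continuity of translation in $L^1$. Lemma A.1 gives the claim. ∎

### B.3 Proof of Theorem 3.2

Condition (C1) says that $\mu\ll\operatorname{Leb}\otimes\mu_\varepsilon$. If it fails, then $\omega(0+)>0$ by Proposition 3.2(ii). If (C2) fails at $t$, then $\omega(0+)\ge\Lambda(t)/(2\pi)>0$ by Proposition 3.2(i). Theorem 3.1 gives necessity.

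For sufficiency, write $\mu(du,de)=h(u,e)\,du\,\mu_\varepsilon(de)$ and fix $\eta>0$. By martingale convergence, there is a finite partition $\{E_j\}$ of $\mathbb R$ such that $\mu$ is within $\eta$ in norm of

$$\sum_jh_j(u)\,du\ \mu_\varepsilon(de\mid E_j),\qquad h_j(u)=\int_{E_j}h(u,e)\,\mu_\varepsilon(de).$$

The Fourier transform of $h_j$ is $\mathbb E[\Phi(t)1\{\varepsilon\in E_j\}]$, which vanishes on $\{\varphi=0\}$ by (C2). By spectral synthesis, $h_j$ lies in the closure of the ideal $g*L^1$.

Choose real $\lambda_j\in L^1$ with $\sum_j\|h_j-\lambda_j*g\|\le\eta$, and put $\kappa=\sum_j\lambda_j(u)\,du\,\mu_\varepsilon(de\mid E_j)$. Then $\|\mu-\kappa*g\|\le2\eta$. Hence $\Omega(0+)=0$, and Proposition 3.1 applies. ∎

## Appendix C. Proofs regarding empirical adaptation

Since $\mathcal T$ is translation invariant and $[0,1]$-valued, signed measures satisfy

$$\|\xi*\xi'\|_{\mathcal T}\le\|\xi\|\,\|\xi'\|_{\mathcal T},\qquad\|\xi\|_{\mathcal T}\le\|\xi\|.$$

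By Fact A.2, with probability at least $1-\delta$,

$$\|\hat g_z-g_z\|_{\mathcal T}\le\tau_m\quad(z\ge0),\qquad\|\hat Q_z-Q_z\|_{\mathcal T}\le\tau_n+e_z\quad(z\ge1).$$

We work on this event. The map that sends $\hat Q$ to $\hat{\mathbb P}$ sends $Q_0'$ to $\mathbb P^0$. Hence $\|\hat{\mathbb P}-\mathbb P^0\|_{\mathcal F}\le\|\hat Q-Q_0\|_{\mathcal T}+e_0$.

### C.1 Proof of Theorem 4.1

Here $Q_1=\mu$ and $g_1=g$. The criterion is at most $2\tau_m$ at $\nu_0$, so it is at most $3\tau_m$ at $\hat\nu$. With $\xi=\hat\nu-\nu_0$, it follows that $\|g*\xi\|_{\mathcal T}\le5\tau_m$. For any $\kappa$,

$$\hat Q-Q_0=(\hat Q_1-\mu)*\hat\nu+(\mu-\kappa*g)*\xi+\kappa*(g*\xi).$$

Thus $\|\hat Q-Q_0\|_{\mathcal T}\le\tau_n+e_1+2\|\mu-\kappa*g\|+5\tau_m\|\kappa\|$. Take the infimum over $\kappa$. ∎

### C.2 Proof of Theorem 4.2

The attained value of $J$ is at most

$$\psi_1(\tau)=\tau+\inf_{b,\lambda}\Big\{b+\Big\|\sum_z\lambda_z*g_z-k_b\Big\|+2\tau\sum_z\|\lambda_z\|\Big\}.$$

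By Fact A.3, $\psi_1(0+)=0$. Let $e=\max_{z\ge1}e_z$. By (4.1), $\|\hat g_0*\hat Q_z-g_z*Q_0\|_{\mathcal T}\le2\tau+e$. For the selected $(b,\lambda)$, therefore,

$$\|\hat Q-Q_0*k_b\|_{\mathcal T}\le(2\tau+e)\sum_z\|\lambda_z\|+\Big\|\sum_z\lambda_z*g_z-k_b\Big\|_{\mathcal T}\le\Big(3+\frac e\tau\Big)J.$$

Since $b\le J\le\psi_1(\tau)$, we also have

$$\|Q_0*k_b-Q_0\|\le\psi_2(\tau):=\sup_{b'\le\psi_1(\tau)}\|\mu*k_{b'}-\mu\|.$$

Under (C1), the approximate identity $k_{b'}$ acts on each conditional density of $U$. Dominated convergence then gives $\psi_2(0+)=0$. Take $\psi=\max(\psi_1,\psi_2)$. ∎

## Appendix D. Proofs for the asymptotic theory

### D.1 Proof of Theorem 5.1

*Lower bound.* Define $\Gamma_c$ like $\Gamma$, with $\mathbb E|\Phi-\varphi|$ in place of $\Lambda$. Then $\Gamma(\tau)\le\Gamma_c(\tau)+\tau$. Dependence gives a $t_0$ with $c_0=\mathbb E|\Phi(t_0)-\varphi(t_0)|>0$, so $\Gamma_c(\tau)\ge c_0\tau$. Thus $\Gamma\le(1+1/c_0)\Gamma_c$. Now apply Proposition 3.2(i) and Theorem 3.1.

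*Upper bound.* View $\Phi$ as a function with values in the Banach space $\mathbb B=L^1(\mu_\varepsilon;\mathbb C)$, so that $\|\Phi(t)\|_{\mathbb B}=\Lambda(t)$. Since $U$ has all moments, $\Phi$ and $\varphi$ are smooth, with bounded derivatives of every order.

For such a function $F$, Taylor's formula and the equivalence of norms on polynomials of degree less than $N$ give

$$\|\partial^\alpha F(t)\|\le C_{N,F}\,r^{-|\alpha|}\Big(\sup_{|t'-t|\le r}\|F(t')\|+r^N\Big),\qquad|\alpha|<N,\quad0<r\le1.\tag{D.1}$$

Taking $r=(1+|t|)^{-1}$ and $N$ large shows that $\Phi$ is a Schwartz function.

For a $\mathbb B$-valued Schwartz function $F$, integration by parts bounds its inverse Fourier transform $\check F$:

$$\int\|\check F(u)\|_{\mathbb B}\,du\le C\sum_{|\alpha|\le p+1}\int\|\partial^\alpha F(t)\|_{\mathbb B}\,dt.\tag{D.2}$$

The left side is the norm of the measure with density $\check F$ with respect to $du\,\mu_\varepsilon(de)$. For $F=\Phi$, this measure is $\mu$.

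Fix $\eta'>0$ and put $R=\tau^{-\eta'}$, $r=R^{-q}$ and $W=|\varphi|+\tau$. Choose $N>p+1$ with $Nq\eta'\ge1$, so that $r^N\le\tau$. Below, $\Gamma=\Gamma(\tau)$, and constants do not depend on $\tau$.

By regularity, $|\varphi(t')|\le C|\varphi(t)|$ when $|t|\le2R$ and $|t'-t|\le r$. The definition of $\Gamma$ gives $\Lambda\le\Gamma W/\tau$, and $t=0$ gives $\Gamma\ge\tau$. So for $|t|\le2R$ and $|\alpha|\le p+1$, (D.1) and the quotient rule yield

$$|\partial^\alpha\varphi|\le Cr^{-|\alpha|}W,\qquad\|\partial^\alpha\Phi\|_{\mathbb B}\le Cr^{-|\alpha|}\frac{\Gamma W}\tau,\qquad\Big|\partial^\alpha\frac1{|\varphi|^2+\tau^2}\Big|\le\frac{Cr^{-|\alpha|}}{W^2}.$$

Let $\chi(t)=\chi_0(t/R)$, where $\chi_0$ is smooth and even, equals one on the unit ball, and vanishes for $|t|\ge2$. Decompose $\Phi=M\varphi+B_1+B_2$, with

$$M=\frac{\chi\Phi\bar\varphi}{|\varphi|^2+\tau^2},\qquad B_1=\frac{\chi\Phi\tau^2}{|\varphi|^2+\tau^2},\qquad B_2=(1-\chi)\Phi.$$

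The product rule gives $\tau\|\partial^\alpha M\|_{\mathbb B}+\|\partial^\alpha B_1\|_{\mathbb B}\le Cr^{-|\alpha|}\Gamma$, and both functions vanish for $|t|\ge2R$. Since $\Phi$ is Schwartz, $\int\|\partial^\alpha B_2\|_{\mathbb B}\le CR^{-1/\eta'}=C\tau\le C\Gamma$.

Let $\kappa$ have density $\check M$, which is real because $M(-t)=\overline{M(t)}$. Then $\mu-\kappa*g$ has density $\check B_1+\check B_2$. By (D.2),

$$\Omega(\tau)\le CR^pr^{-(p+1)}\Gamma=C\tau^{-\eta'\{p+q(p+1)\}}\,\Gamma(\tau).$$

Take $\eta'$ small and apply Proposition 3.1. ∎

### D.2 Proof of Theorem 5.2

Put $\gamma=1-\rho^2$, $b=K_*/(\sigma\rho)$ and $\zeta=K_*^T\Sigma^{-1}U/(\sigma\rho)$. Computing covariances shows that $\zeta\sim\mathcal N(0,1)$ and

$$U=b\zeta+U^\perp,\qquad\zeta=\rho\varepsilon/\sigma+\zeta',\qquad\zeta'\sim\mathcal N(0,\gamma),$$

where $U^\perp$, $\varepsilon$ and $\zeta'$ are independent.

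*Lower bound.* Let $\tau=\sqrt{d/m}$ and define $T\ge1$ by $e^{-T^2/2}=\tau/2$. Choose $t$ with $t^TU=T\zeta$, and put $w=(\tau/2)^\gamma$. Then $\varphi(t)=\tau/2$ and $\Phi(t)=we^{i\rho T\varepsilon/\sigma}$. Taking imaginary parts,

$$\mathbb E|\Phi(t)-\varphi(t)|\ge w\,\mathbb E\sin^2(\rho T\varepsilon/\sigma)=w\,\frac{1-e^{-2\rho^2T^2}}2\ge\frac{w\rho^2}3.$$

Apply Lemma A.3 with $a=\frac12\min\{1,\sqrt{d/k}/w\}$. The resulting pairs eventually satisfy the hypotheses of Lemma A.2. Hence $\mathfrak R(d,m,k)\ge c\rho^2\min\{w,\sqrt{d/k}\}$, and $w\ge\tau^\gamma/2$.

*Upper bound.* The empirical law of the labelled target sample has expected error at most $C\sqrt{d/k}$. By Proposition 3.1, it remains to bound $\Omega$. For $\gamma=0$, take $\kappa=0$. For $0<\gamma<1$, we will construct a signed measure $\lambda$ on $\mathbb R$ with

$$\|\mathcal N(0,\gamma)-\lambda*\mathcal N(0,1)\|+\tau\|\lambda\|\le C\tau^\gamma.\tag{D.3}$$

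Given $\lambda$, let $\kappa$ be the image of $\lambda\otimes\mu_\varepsilon$ under $(s,e)\mapsto(b(s+\rho e/\sigma),e)$. Then $\mu-\kappa*g$ is the image of $\{\mathcal N(0,\gamma)-\lambda*\mathcal N(0,1)\}\otimes\mu_\varepsilon$ under the same map, convolved with the law of $U^\perp$. So (D.3) implies $\Omega(\tau)\le C\tau^\gamma$.

To construct $\lambda$, write $e^{-\gamma u}=M(u)e^{-u}+B(u)$ for $u\in\mathbb R$, where

$$\begin{aligned}M(u)&=e^{-(1-\gamma)|u|},&B(u)&=\{e^{-\gamma u}-e^{-(2-\gamma)u}\}1_{u>0}&&\text{if }\gamma\ge\tfrac12,\\M(u)&=\{e^{(1-\gamma)u}-e^{(1+\gamma)u}\}1_{u<0},&B(u)&=e^{-\gamma|u|}&&\text{if }\gamma<\tfrac12.\end{aligned}$$

Each of these four functions $G$ is Lipschitz. For some $a\in\{\gamma,1-\gamma,\frac12\}$, it satisfies $|G(u)|\le e^{-a|u|}$ and $|G'(u)|\le4ae^{-a|u|}$.

Now let $T\ge0$ solve $e^{-T^2/2}=\tau$, and put $F(t)=G\{(t^2-T^2)/2\}$ and $S=\sqrt a\,T$. For $s\ge0$, we have $|s^2-S^2|\ge\max\{S|s-S|,(s-S)^2\}$. Therefore

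$$\|F\|_2^2\le a^{-1/2}\!\int e^{-|s^2-S^2|}\,ds\le\frac{Ca^{-1/2}}{1+S},\qquad\|F'\|_2^2\le16a^{1/2}\!\int s^2e^{-|s^2-S^2|}\,ds\le Ca^{1/2}(1+S).$$

By Fact A.4, $F$ is the Fourier transform of a function whose $L^1$ norm is bounded by an absolute constant. That function is real, because $F$ is real and even.

Finally, with $u=(t^2-T^2)/2$,

$$e^{-\gamma t^2/2}=\tau^{\gamma-1}M(u)\,e^{-t^2/2}+\tau^\gamma B(u).$$

The measure $\lambda$ with Fourier transform $\tau^{\gamma-1}M(u)$ therefore satisfies (D.3). ∎
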